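# Regression on node effects in the sparse β-model: the exact efficiency bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Node effects fitted in the β-model are often used as covariates in a logistic regression. We determine how accurately the slopes of such a regression can be estimated from a sparse network. The network has $s\ge n^c$ heterogeneous nodes, whose effects are drawn from an unknown law. We assume moment conditions and a positive density on the scale of logarithmic degrees.

For a binary outcome with a noninteger slope, the local asymptotic minimax variance is that of a regression on the true effects of only those nodes whose expected degree exceeds $(\log s)/\pi^2$. Nodes below this level contribute nothing, even if the heterogeneous set is known. For a multinomial outcome with $k$ categories, no two of whose slopes differ by an integer, information is lost in $\lfloor k/2\rfloor$ steps. The steps are located by the zeros of the Legendre polynomial of degree $k-1$.

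Given $\log s$, we construct asymptotically normal estimators, with consistent standard errors, that come arbitrarily close to the bound. For binary outcomes on power-law networks with finite degree variance, we obtain the optimal rate, which is slower than $n^{-1/2}$, and its constant.

## 1 Introduction

The β-model gives each node of a network a parameter that governs its tendency to form links. Estimation of these parameters has been studied in dense networks (Chatterjee et al., 2011; Yan and Xu, 2013) and in sparse ones (Chen et al., 2021; Feng et al., 2026).

In applications, estimating them is often only a first step. Chen et al. (2021) regress microfinance participation, in the data of Banerjee et al. (2013), on the fitted effects, which they call β-centrality. Shang, Chen and Wen (2026) do the same after selecting heterogeneous nodes by homogeneous pursuit. They close by asking how estimation and selection uncertainty should be accounted for in this second regression.

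Two problems stand in the way of an answer.

1. **Bias.** An effect estimated from $\mu$ links has error variance of order $1/\mu$. In a sparse network, the resulting bias can be far larger than the standard error of the regression. Cai (2026) analyzes and corrects such biases for linear regression on degree, diffusion and eigenvector centrality. Li and Lunde (2026) treat network-derived covariates under conditions that make their noise negligible. Neither gives an efficiency bound for a nonlinear regression on β-centrality.

2. **Loss of information.** For a fixed measurement model, latent covariates can sometimes be eliminated by conditioning (Lindsay, 1983; Stefanski and Carroll, 1987) or by functional differencing (Bonhomme, 2012). Here the sufficient statistic for a node effect is $d+\theta Y$, where $d$ is the degree, $Y$ the binary outcome and $\theta$ the slope. For noninteger $\theta$ it determines both $d$ and $Y$, so conditioning leaves nothing. Dhaene and Weidner (2023) construct approximate moment conditions for such situations in panels, but do not determine the best attainable precision.

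Under the conditions of Section 3, this paper makes three contributions.

1. It finds the local asymptotic minimax risk, including its constant. The result says which part of each node's information survives when its effect is unobserved.
2. It constructs estimators that approach this risk and give valid confidence intervals. They need no selection step.
3. It evaluates the bound for binary outcomes, where there is a single cutoff at expected degree $(\log s)/\pi^2$, and in particular for power-law networks.

Several tools are borrowed. The comparison with Poisson graphs follows Norros and Reittu (2006) and Janson (2010). The role of logarithmic Poisson means, and the duality between approximation and moment matching, are familiar from functional estimation (Wu and Yang, 2016). We use Hörmander's $\bar\partial$ estimate, with singular weights as in Berndtsson and Ortega-Cerdà (1995). The weight solves a constrained potential problem of the kind introduced by Rakhmanov (1996), and (B.2) is a Nicholson-type integral in the spirit of Durand (1975). The new steps are the reduction of both statistical bounds to one potential problem and the explicit solution of that problem.

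Section 2 gives the model and the estimator, and Section 3 states the results. Proofs are in the appendices.

## 2 Model and Methodology

### 2.1 Model setting

We observe a graph on $n$ nodes, with degrees $d_i$, and outcomes $Y_i\in\{0,\dots,k-1\}$, where $k\ge2$ is fixed. Given the node effects, all edges and outcomes are independent. As in Britton et al. (2006), put $\mu_i=e^{\beta_i}\sum_je^{\beta_j}$ and $L=\sum_i\mu_i$. The edge $ij$ is present with probability

$$\frac{e^{\beta_i+\beta_j}}{1+e^{\beta_i+\beta_j}}=\frac{\mu_i\mu_j}{L+\mu_i\mu_j}.$$

In the networks considered here, $\mu_i$ is asymptotically the expected degree of node $i$.

As in homogeneous pursuit, the nodes outside an unknown set $\mathcal A$ of size $s$ share a baseline weight $\mu_0>0$. We take $\mu_0$ fixed. Their outcomes have their own law, which does not involve the regression parameter. The case $s=n$ is allowed. Put

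$$\nu=\frac{\log s}{\pi^2}.$$

For $i\in\mathcal A$, the variables $u_i=\mu_i/\nu$ are independent with an unknown law $G=G_n$, and

$$P(Y_i=r\mid u_i=u)=q_r(u)=\frac{e^{a_r}u^{\theta_r}}{Z(u)},\qquad Z(u)=\sum_{r=0}^{k-1}e^{a_r}u^{\theta_r},\qquad a_0=\theta_0=0. \tag{1}$$

Since $\beta_i-\log u_i$ is the same for all nodes, (1) is the multinomial logistic regression on $\beta_i$ with slopes $\theta_r$. Write $\vartheta=(a_r,\theta_r)_{r\ge1}$. The score of an oracle who observes $u$ is $S(u,r)=\nabla_\vartheta\log q_r(u)$.

Call the slopes *nonresonant* if the $k$ numbers $\xi_r=e^{2\pi\mathrm i\theta_r}$ are distinct. We also write $p_t(\mu)=e^{-\mu}\mu^t/\Gamma(t+1)$ for complex $t$.

### 2.2 The surviving score

Let $P$ be the Legendre polynomial of degree $k-1$, with $P(1)=1$ and zeros $\zeta_1>\zeta_2>\cdots$. Define

$$c_j=\frac1{(1-\zeta_j^2)^2P'(\zeta_j)^2},\qquad 1\le j\le\lfloor k/2\rfloor. \tag{2}$$

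These numbers decrease in $j$. The first cases are as follows.

| $k$ | cutoffs |
|---|---|
| 2 | $c_1=1$ |
| 3 | $c_1=3/4$ |
| 4 | $c_1=25/36,\ c_2=4/9$ |

Let $\ell(u)=\#\{j:c_j>u\}$. Let $\mathcal T_\ell$ be the space of functions of $r$ spanned by $\cos(2\pi j\theta_r)$ and $\sin(2\pi j\theta_r)$, $0\le j\le\ell$. For nonresonant slopes, its dimension is $\min(2\ell+1,k)$.

The *surviving score* $S^\sharp(u,\cdot)$ is the residual of $S(u,\cdot)$ after orthogonal projection onto $\mathcal T_{\ell(u)}$ in $L^2(q(u))$. Thus $S^\sharp=S$ above $c_1$, and $S^\sharp=0$ below $c_{\lfloor k/2\rfloor}$. The surviving information is

$$\mathcal I_n=s\,\mathbb E\big[S^\sharp S^{\sharp\top}\big]. \tag{3}$$

### 2.3 Estimation algorithm

Fix a small $\varepsilon>0$ and a Lipschitz function $w:(0,\infty)\to[0,1]$. It vanishes outside $[\varepsilon,1/\varepsilon]$ and within $\varepsilon$ of each $c_j$. It equals one at the points of $[2\varepsilon,1/(2\varepsilon)]$ that are at least $2\varepsilon$ from every $c_j$. We imitate $T^\circ_\vartheta=wS^\sharp$ by a function of the observed degree.

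For $1\le j<k$, put

$$v_j(r)=\frac{\xi_r^{\,j-1}}{\prod_{r'\ne r}(\xi_r-\xi_{r'})},\qquad j'=\min(j,k-j).$$

These vectors are linearly independent. Lagrange interpolation gives $\sum_rv_j(r)\xi_r^{\,l}=0$ for $-j<l<k-j$. Counting dimensions, the $v_j$ with $j'>\ell$ form a basis of the annihilator of $\mathcal T_\ell$. Hence there is a unique expansion

$$e^{a_r}u^{\theta_r}T^\circ_\vartheta(u,r)=\sum_{j=1}^{k-1}A_{j,\vartheta}(u)\,v_j(r), \tag{4}$$

and $A_{j,\vartheta}$ is supported in $[c_{j'}+\varepsilon,1/\varepsilon]$.

**Lemma 1.** *There are constants $0<x_1<\varepsilon$, $x_2>1/\varepsilon$ and $c>0$, depending on $k$ and $\varepsilon$, and linear operators $\mathcal H_j$, depending also on $\nu$, with the following properties. The operator $\mathcal H_j$ maps continuous functions supported in $[c_{j'}+\varepsilon,1/\varepsilon]$ to functions holomorphic near $(0,\infty)$. As $\nu\to\infty$, uniformly over $|A|\le1$ and over compact sets of nonresonant slopes:*

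*(a) if $A$ is 1-Lipschitz, then $\mathcal H_jA(x+\mathrm iy)=A(x)+o(1)$ for $x_1/2\le x\le2x_2$ and $|y|\le1/\nu$;*

*(b) for large $\nu$,*
$$\sup_{\mu>0}\Big|\sum_r\sum_{x_1\nu\le d\le x_2\nu}v_j(r)\,\mathcal H_jA\Big(\frac{d+\theta_r}\nu\Big)\,p_{d+\theta_r}(\mu)\Big|\le e^{-(\pi^2/2+c)\nu}.$$

The operators are constructed in Appendix B.3. The corrected score is

$$T_\vartheta(d,r)=1\{x_1\nu\le d\le x_2\nu\}\,\frac{e^{-a_r}\nu^{\theta_r}\,d!}{\Gamma(d+\theta_r+1)}\sum_jv_j(r)\,\mathcal H_jA_{j,\vartheta}\Big(\frac{d+\theta_r}\nu\Big), \tag{5}$$

where we take the real part.

**Algorithm 1.** Input: the pairs $(d_i,Y_i)$ for all nodes, $\nu$ and $\varepsilon$.

1. Compute the maximizer $\tilde\vartheta$ of the concave function $\sum_iw(d_i/\nu)\log q_{Y_i}(d_i/\nu)$.
2. Let $\hat\vartheta$ be the root of $\sum_iT_\vartheta(d_i,Y_i)=0$ nearest to $\tilde\vartheta$.
3. At $\hat\vartheta$, compute $\hat B=\sum_i\partial_\vartheta T(d_i,Y_i)$ and $\hat\Sigma=\hat B^{-1}\big(\sum_iTT^\top(d_i,Y_i)\big)\hat B^{-\top}$.

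If a step is undefined, return an arbitrary value. The algorithm uses $\log s$, but not $\mathcal A$, $\mu_0$ or $G$.

## 3 Theoretical properties

Both $\vartheta$ and $G$ may depend on $n$. The letters $c$ and $C$ denote small and large positive constants, which may change from line to line.

**Condition 3.1.** We have $s\ge n^c$, and $\mu=\nu u$ satisfies $\mathbb E\mu\ge c$ and $\mathbb E\mu^{2+c}+\mathbb E(\log\mu)^4\le\nu^C$.

The average degree may therefore be bounded or polylogarithmic.

**Condition 3.2.** The slopes converge to a nonresonant limit, and the intercepts are bounded. If $k=2$, it is enough that $|a_1|\le C\log\nu$.

For a binary outcome, nonresonance means that the slope is not an integer.

**Condition 3.3.** The law $G$ has a density $g_n$. For some $\rho_n\in[\nu^{-C},1]$, the ratio $g_n/\rho_n$ is bounded above and away from zero on each compact subset of $(0,\infty)$, uniformly in large $n$. With $N=s\rho_n\min_rq_r(1)$,

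$$\lim_{M\to\infty}\limsup_{n\to\infty}\frac sN\,\mathbb E\big[|S|^2;\,u>M\big]=0.$$

This says that the heterogeneous effects are diffuse at degrees of order $\log s$. It holds, with $N\asymp s$, when $\vartheta$ is fixed and $G$ is a fixed log-normal law. It also holds for the power laws of Corollary 3.4.

The conditions imply $s\nu^{-C}\le N\le s$. They also imply that the eigenvalues of $\mathcal I_n$ are of order $N$, since $S^\sharp$ vanishes near zero and equals $S$ on $[c_1+1,c_1+2]$.

### 3.1 Main results

Fix a nonzero vector $v$, for example the one that selects a slope. Let $\mathcal N_n(H)$ consist of the pairs $(\vartheta',G')$ with

$$|\vartheta'-\vartheta|\le HN^{-1/2},\qquad |dG'/dG-1|\le1/\log s.$$

Define the normalized local minimax risk

$$R_n(H)=\inf_{\hat\psi}\ \sup_{\mathcal N_n(H)}\ \mathbb E_{\vartheta',G'}\min\Big\{\frac{(\hat\psi-v^\top\vartheta')^2}{v^\top\mathcal I_n^{-1}v},\,H\Big\}.$$

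The infimum is over all estimators based on the whole graph and all outcomes.

**Theorem 3.1.** *Under Conditions 3.1–3.3,*
$$\lim_{H\to\infty}\liminf_{n\to\infty}R_n(H)=\lim_{H\to\infty}\limsup_{n\to\infty}R_n(H)=1.$$
*The same holds if $\mathcal A$ and $\mu_0$ are revealed.*

So $\mathcal I_n$ is the efficient information. Since $G$ has mass below the cutoffs, $\mathcal I_n$ falls short of the oracle information by a positive definite matrix with eigenvalues at least $cN$. No first-stage estimator removes this loss, even with perfect support recovery.

The mechanism is as follows. The probability of $(d,r)$ is essentially a known multiple of one Mellin transform, evaluated at $t=d+\theta_r$. At these points the oscillation $e^{2\pi\mathrm ijt}$ equals $\xi_r^{\,j}$, so it looks like a change in the regression. Producing this oscillation near $t=\mu$ requires a perturbation of $G$ that is larger by a factor exponential in $\mu$. The factor reaches $\sqrt s$ at $\mu=c_j\nu$.

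Put $\mathcal I_n[w]=s\,\mathbb E[wS^\sharp S^{\sharp\top}]$ and $\Sigma_{n,\varepsilon}=\mathcal I_n[w]^{-1}\,\mathcal I_n[w^2]\,\mathcal I_n[w]^{-1}$.

**Theorem 3.2.** *Under Conditions 3.1–3.3, for every sufficiently small fixed $\varepsilon$, Algorithm 1 satisfies*
$$\Sigma_{n,\varepsilon}^{-1/2}(\hat\vartheta-\vartheta)\xrightarrow{d}\mathcal N(0,I),\qquad N(\hat\Sigma-\Sigma_{n,\varepsilon})\xrightarrow{p}0.$$
*Moreover, $\lim_{\varepsilon\to0}\limsup_nN\|\Sigma_{n,\varepsilon}-\mathcal I_n^{-1}\|=0$.*

Wald intervals from Algorithm 1 therefore have asymptotically correct coverage along every sequence satisfying the conditions.

### 3.2 Binary outcomes

**Corollary 3.3.** *Let $k=2$ and assume Conditions 3.1–3.3. In the sense of Theorem 3.1, the optimal variance for the slope is*
$$\Big(s\,\min_{b\in\mathbb R}\mathbb E\Big[q_0q_1(\log\mu-b)^2;\ \mu>\frac{\log s}{\pi^2}\Big]\Big)^{-1}.$$

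This is the usual asymptotic variance of a logistic regression on the true effects of the nodes above the cutoff.

**Corollary 3.4.** *Let $s=n$. Let $\mu$ have a fixed density asymptotic to $b\mu^{-\alpha-1}$ at infinity, with $b>0$, $\alpha>2$ and $\mathbb E(\log\mu)^4<\infty$. Suppose $\operatorname{logit}P(Y=1\mid\mu)=a+\theta\log\mu$, with fixed $a$ and fixed noninteger $\theta>0$. Then the optimal variance for $\theta$, in the sense of Theorem 3.1, is asymptotic to*
$$\frac{e^a(\alpha+\theta)^3}{b}\cdot\frac1n\Big(\frac{\log n}{\pi^2}\Big)^{\alpha+\theta}.$$

Here the average degree is bounded, and the oracle has information of order $n$. All the usable information lies in a vanishing fraction of the nodes. Negative slopes are covered by exchanging the two outcomes.

## 4 Conclusion and Discussion

For diffuse node effects and nonresonant slopes, the cost of not observing the effects is exactly the replacement of $S$ by $S^\sharp$. Not knowing the heterogeneous set costs nothing further.

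The results are asymptotic in $\log s$, and we make no claim about finite-sample accuracy or computing time. They do not cover resonant slopes, finitely supported effects, or laws with gaps on the logarithmic scale. They also do not cover a regression that is constrained to fit the baseline nodes. The bound may be different in each of these cases.

## References

Banerjee, A., Chandrasekhar, A. G., Duflo, E. and Jackson, M. O. (2013). The diffusion of microfinance. *Science* 341.

Berndtsson, B. and Ortega-Cerdà, J. (1995). On interpolation and sampling in Hilbert spaces of analytic functions. *J. Reine Angew. Math.* 464.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.

Britton, T., Deijfen, M. and Martin-Löf, A. (2006). Generating simple random graphs with prescribed degree distribution. *J. Stat. Phys.* 124.

Cai, Y. (2026). Linear regression with centrality measures. arXiv:2210.10024.

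Chatterjee, S., Diaconis, P. and Sly, A. (2011). Random graphs with a given degree sequence. *Ann. Appl. Probab.* 21.

Chen, M., Kato, K. and Leng, C. (2021). Analysis of networks via the sparse β-model. *J. R. Stat. Soc. B* 83.

Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.

Durand, L. (1975). Nicholson-type integrals for products of Gegenbauer functions and related topics. In *Theory and Application of Special Functions*. Academic Press.

Feng, Q., Jin, J., Tian, Y. and Yan, T. (2026). Subgraph counting estimation for the β-model in sparse networks. arXiv:2607.05273.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.

Janson, S. (2010). Asymptotic equivalence and contiguity of some random graphs. *Random Structures Algorithms* 36.

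Li, W. and Lunde, R. (2026). Central limit theorems and network-free inference for heterogeneous spatial autoregressions on sparse graphons. arXiv:2610.40630.

Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. *Ann. Statist.* 11.

Norros, I. and Reittu, H. (2006). On a conditionally Poissonian graph process. *Adv. Appl. Probab.* 38.

Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* 187.

Shang, E., Chen, S. and Wen, C. (2026). Homogeneous pursuit in β model. arXiv:2611.17609.

Stefanski, L. A. and Carroll, R. J. (1987). Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika* 74.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

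Yan, T. and Xu, J. (2013). A central limit theorem in the β-model for undirected random graphs with a diverging number of vertices. *Biometrika* 100.

## A Proofs of main results

### A.1 Proof of Theorem 3.1

Every sequence chosen from $\mathcal N_n(H)$ satisfies the conditions, and its information matrices differ from the original ones by $o(N)$. The upper bound therefore follows from Theorem 3.2 by letting $\varepsilon\to0$.

The lower bound uses two lemmas. The constant $c_*\in(0,c_{\lfloor k/2\rfloor}]$ is defined in Lemma 4. Fix a small $\varepsilon>0$, and let $\mathcal R$ be the set of points of $(0,c_1)$ at distance at least $\varepsilon$ from $c_*$ and from every $c_j$.

**Lemma 2.** *Under Condition 3.2, there are $c,M>0$ such that the following holds for large $n$. For every $u_0\in\mathcal R$ and $f\in\mathcal T_{\ell(u_0)}$ with $|f|\le1$, there is a real function $b$, supported in $[1/M,M]$ and depending measurably on $(u_0,f)$, such that $|b|\le s^{1/2-c}$ and*
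$$\Big|\int p_d(\nu u)q_r(u)b(u)\,du-f(r)\,p_d(\nu u_0)q_r(u_0)\Big|\le s^{-c}\quad\text{for all }d,r.$$
*This remains true with $\nu$ replaced by any $\nu'\sim\nu$.*

**Lemma 3.** *Let $0<\delta\le1$, and let $D_i\sim\mathrm{Poi}((1+\delta)\mu_i)$ be independent. A randomization depending only on $\delta$ turns $(D_i)$ into a graph whose law is within*
$$\frac2{\delta^2L}+\frac{C\sum_i\mu_i^3}{L^{3/2}}$$
*of the β-model in total variation.*

Take $\delta=n^{-1/4}$. We first work with $s$ independent copies of $(D,Y)$, where $D\mid u\sim\mathrm{Poi}((1+\delta)\nu u)$.

**Step 1: hiding part of the score.** Let $h=\mathcal I_n^{-1}v/(v^\top\mathcal I_n^{-1}v)^{1/2}$. Then $h^\top\mathcal I_nh=1$ and $|h|\asymp N^{-1/2}$. Put

$$f_u=h^\top(S-S^\sharp)(u,\cdot)\,1\{u\in\mathcal R\}.$$

This belongs to $\mathcal T_{\ell(u)}$, and $|f_u|\le C|h|(1+|\log u|)$.

Apply Lemma 2 to $-f_{u_0}$ after scaling, integrate over $u_0\sim G$, and divide by $g_n$. We obtain a function $b$, supported in $[1/M,M]$, with $|b|\le s^{-c}$ and

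$$\big|\mathbb E[\,b(u)+f_u(Y);\,D=d,Y=r\,]\big|\le|h|s^{-c}. \tag{A.1}$$

We claim that, with a smaller $c$,

$$\big\|\mathbb E[\,b(u)+f_u(Y)\mid D,Y\,]\big\|_2\le|h|s^{-c}. \tag{A.2}$$

For any fixed $M'$, every cell with $d\le M'\nu$ has probability at least $s^{-o(1)}$. To see this, fix an arbitrarily small $\eta>0$ and integrate over Poisson means in $[\lambda,\lambda+1]$, where $\lambda=\max(d,\eta\nu)$. Condition 3.3 gives the lower bound $\nu^{-C}e^{-\eta\nu}$. Thus (A.1) controls these cells.

By Jensen's inequality, the other cells contribute at most $\mathbb E[(b+f_u)^2;D>M'\nu]$ to the squared norm. Both $b$ and $f_u$ vanish for large $u$, so this is at most $s^{-2}$ when $M'$ is large. This proves (A.2).

Now center $b$. Since $\mathbb Ef_u(Y)=0$, centering preserves (A.2). The function $h^\top S-f_u$ equals $h^\top S^\sharp$ outside the $\varepsilon$-neighborhoods of $c_*$ and the $c_j$. Hence

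$$s\,\big\|\mathbb E[\,b+h^\top S\mid D,Y\,]\big\|_2^2\le1+C\varepsilon+o(1), \tag{A.3}$$

with $C$ independent of $\varepsilon$.

**Step 2: a submodel.** For $|t|\le H_0$, let $\vartheta_t=\vartheta+th$ and $dG_t=(1+tb)\,dG$. For large $H$ and $n$, this path lies in $\mathcal N_n(H)$.

Modify the path by leaving the outcome law unperturbed when $|\log u|>s^{1/3}$. By the fourth moment condition, this changes the law of the sample by $o(1)$ in total variation. It changes $h^\top S$ by $O(|h|s^{-c})$ in $L^2$.

The likelihood ratio $\Lambda_t$ of $(u,Y)$, relative to $t=0$, now satisfies

$$\Lambda_t=1+O(s^{-c})\ \text{uniformly},\qquad \|\partial_t\Lambda_t-b-h^\top S\|_2=O(|h|s^{-c}).$$

The Fisher information of one pair $(D,Y)$ is

$$\mathbb E_0\,\frac{\mathbb E_0[\partial_t\Lambda_t\mid D,Y]^2}{\mathbb E_0[\Lambda_t\mid D,Y]}.$$

By (A.3), the sample therefore has information at most $1+C\varepsilon+o(1)$, uniformly in $t$.

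The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk below by the reciprocal of the mean sample information plus the prior information. With the prior density $H_0^{-1}\cos^2(\pi t/2H_0)$, every estimator of $t$ has Bayes risk at least

$$\big(1+C\varepsilon+\pi^2/H_0^2+o(1)\big)^{-1}. \tag{A.4}$$

**Step 3: transfer to the network.** Uniformly along the path, Condition 3.1 gives $L\ge cn$ with probability tending to one. Taking $c\le1$, it also gives

$$\sum_i\mu_i^3\le\Big(\sum_i\mu_i^{2+c}\Big)^{3/(2+c)}=o_p(n^{3/2}).$$

Baseline counts and outcomes can be simulated without knowing $t$. By Lemma 3, the network data are within $o(1)$ in total variation of a randomization of the Poisson sample.

An estimator $\hat\psi$ defines $\hat t=(\hat\psi-v^\top\vartheta)/v^\top h$, and $(\hat t-t)^2$ is its normalized squared error. Clipping $\hat t$ to $[-H_0,H_0]$ reduces this loss and bounds it by $4H_0^2$. So (A.4) is a lower bound for $R_n(H)+o(1)$ when $H$ is large. Let $H_0\to\infty$ and $\varepsilon\to0$. ∎

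### A.2 Proof of Theorem 3.2

**Step 1: the corrected score.** At the true parameter, put $e_r=e^{-a_r}\min_le^{a_l}\le1$. On compact sets of $u$,

$$\sum_rq_r(u)e_r\le C\min_rq_r(1). \tag{A.5}$$

Consider a small fixed ball around $\vartheta$. On it, the coefficients in (4) and their first two parameter derivatives have Lipschitz norm $O(\min_le^{a_l})$ in $u$. For bounded intercepts this follows by compactness. For $k=2$ it holds because the left side of (4) is $\pm wq_1(1,\log u)^\top$ for $u>1$, and zero otherwise.

Lemma 1(a) and Stirling's formula now give, uniformly on the ball,

$$T(d,r)=T^\circ(d/\nu,r)+o(e_r),\qquad \partial_\vartheta T(d,r)=\partial_\vartheta T^\circ(d/\nu,r)+o(e_r). \tag{A.6}$$

For the derivative we use the linearity of $\mathcal H_j$. Differentiating its argument contributes $\nu^{-1}(\mathcal H_jA)'$, which is negligible by Lemma 1(a) and Cauchy's estimate on a disc of radius $1/\nu$.

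Let $D\mid u\sim\mathrm{Poi}(\nu u)$. The prefactor in (5) converts $p_d(\nu u)q_r(u)$ into $p_{d+\theta_r}(\nu u)/Z(u)$. Since $Z\ge1$ and $e^{\pi^2\nu/2}=\sqrt s$, Lemma 1(b) gives

$$\sup_u\big|\mathbb E[T_\vartheta(D,Y)\mid u]\big|\le s^{-1/2-c}. \tag{A.7}$$

**Step 2: sums over the network.** With probability tending to one, no baseline node has degree at least $x_1\nu$. Indeed, $n(e\mu_0/x_1\nu)^{x_1\nu}\to0$. So all sums may be restricted to $\mathcal A$.

Condition on the weights, and put $x_{ij}=\mu_i\mu_j/L$. Coupling edge by edge shows that $d_i$ is within $x_{ii}+2\sum_jx_{ij}^2$ of $\mathrm{Poi}(\mu_i)$ in total variation. These bounds sum to

$$\frac{\sum_i\mu_i^2}L+2\Big(\frac{\sum_i\mu_i^2}L\Big)^2=O_p(\nu^C). \tag{A.8}$$

For any functions $X_i$ of $(d_i,Y_i)$, the conditional variances satisfy

$$\operatorname{Var}\sum_iX_i\le2\sum_i\operatorname{Var}X_i. \tag{A.9}$$

This holds because each edge or outcome affects at most two of the $X_i$. Each nonconstant component of the Hoeffding decomposition of the sum therefore has at most two terms.

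Now let $f(d,r)$ vanish outside $x_1\nu\le d\le x_2\nu$. Suppose $f(d,r)=f^\circ(d/\nu,r)+o(e_r)$, where $f^\circ/e_r$ is uniformly Lipschitz and has fixed compact support in $(0,\infty)$. Put $\Delta=f(D,Y)-f^\circ(u,Y)$. Then

$$s\,\mathbb E\big(|\Delta|+|\Delta|^2\big)=o(N).$$

Indeed, values of $u$ outside a large compact set contribute $o(1)$ by Poisson tail bounds. On the compact set, use (A.5), Condition 3.3 and $\mathbb E[|D/\nu-u|\mid u]=o(1)$.

Combining this with (A.8) and (A.9),

$$\sum_if(d_i,Y_i)=\sum_{i\in\mathcal A}f^\circ(u_i,Y_i)+\sum_{i\in\mathcal A}\mathbb E[\Delta\mid u=u_i]+o_p(\sqrt N). \tag{A.10}$$

The first sum on the right is $s\,\mathbb Ef^\circ+O_p(\sqrt N)$, and the second is $o_p(N)$.

**Step 3: solving the equation.** For $f=T_\vartheta$, we have $\mathbb E[T^\circ\mid u]=0$. By (A.7), the second sum in (A.10) is then $o(\sqrt N)$. The first sum has bounded, centered, independent terms and covariance $\mathcal I_n[w^2]\asymp N$. It is therefore asymptotically normal.

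Differentiating $\mathbb E_\vartheta[T^\circ_\vartheta\mid u]=0$ gives

$$\mathbb E[\partial_\vartheta T^\circ\mid u]=-\mathbb E[T^\circ S^\top\mid u]=-w\,\mathbb E[S^\sharp S^{\sharp\top}\mid u].$$

By (A.6), (A.10) and the bound on second derivatives, uniformly over $\vartheta'$ in the ball,

$$N^{-1}\sum_i\partial_\vartheta T_{\vartheta'}(d_i,Y_i)=-N^{-1}\mathcal I_n[w]+o_p(1)+O(|\vartheta'-\vartheta|).$$

By the contraction principle, with probability tending to one the estimating equation has exactly one root in a smaller fixed ball. That root equals

$$\vartheta+\mathcal I_n[w]^{-1}\sum_{i\in\mathcal A}T^\circ_\vartheta(u_i,Y_i)+o_p(N^{-1/2}).$$

Formula (A.10) also applies to the preliminary objective. Its gradient at $\vartheta$ is $o_p(N)$, and its Hessian is at most $-cNI$ on the ball with probability tending to one. By concavity, $\tilde\vartheta$ is consistent, so Algorithm 1 selects the root above.

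Applying (A.10) to $TT^\top$ proves the claim about $\hat\Sigma$. Finally, Condition 3.3 shows that the regions where $w\ne1$ contribute a vanishing part of $\mathcal I_n/N$ as $\varepsilon\to0$. ∎

### A.3 Proof of Corollaries 3.3 and 3.4

For $k=2$ we have $P(\zeta)=\zeta$ and $c_1=1$, so $S^\sharp=S\,1\{u\ge1\}$. Corollary 3.3 is the Schur complement formula for (3).

In Corollary 3.4, the conditions hold with $a_1=a+\theta\log\nu$ and $\rho_n=\nu^{-\alpha}$. Put $\gamma=\alpha+\theta$. We have $q_0q_1\le e^{-a}\mu^{-\theta}$, with asymptotic equality as $\mu\to\infty$. Dominated convergence gives

$$\mathcal I_n\sim nbe^{-a}\nu^{-\gamma}\begin{pmatrix}\gamma^{-1}&\gamma^{-2}\\ \gamma^{-2}&2\gamma^{-3}\end{pmatrix}.$$

The lower right entry of the inverse of the displayed $2\times2$ matrix is $\gamma^3$. ∎

## B Proofs of Lemmas

Write $\tau=x+\mathrm iy$ with $x>0$, and put

$$\Phi(\tau)=x\log x-\operatorname{Re}(\tau\log\tau),\qquad K(x,u)=x\log(x/u)-x+u\ge0.$$

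Then $\Phi_x-\mathrm i\Phi_y=\log(x/\tau)$, $\Delta\Phi=1/x$ and $0\le\Phi\le y^2/(2x)$. For $\nu x\ge1$, Stirling's formula gives, uniformly,

$$|p_{\nu\tau}(\nu u)|\asymp|\nu\tau|^{-1/2}\,e^{\nu(\Phi(\tau)-K(x,u))}. \tag{B.1}$$

### B.1 The potential

**Lemma 4.** *There is $c_*\in(0,c_{\lfloor k/2\rfloor}]$ with the following property. Let $\sigma>0$ and $\kappa=\sigma\pi^2/2$. There are a domain $\mathcal D=\{|y|<y_0(x)\}$, with $y_0$ positive, continuous and $y_0(0+)=0$, and a continuous function $W$ on $\{x>0\}$, even in $y$, such that:*

*(a) $\Phi\le W\le\kappa+\Phi$, the second inequality is an equality outside $\mathcal D$, and $W\to\kappa$ as $\tau\to0$;*

*(b) $W(x)>0$ for $x<\sigma c_*$, and $W(x)=0$ for $x\ge\sigma c_*$;*

*(c) $W$ is $C^1$ on $\{y\ge0\}$, and $\omega(x)=W_y(x+\mathrm i0)$ equals $k\pi$ on $(0,\sigma c_*]$ and then decreases strictly to zero, with $\omega(\sigma c_j)=2\pi j$;*

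*(d) $\Delta W$ is the sum of the measure $2\omega(x)\,dx$ on the real axis and the density $1/x$ outside $\mathcal D$;*

*(e) $|\nabla W|=O(\log(2+|\tau|))$ when $x$ is bounded away from zero.*

In particular, $W$ is subharmonic on the half-plane, and $V=k\pi|y|-W$ is subharmonic on $\mathcal D$. The lower bound uses $W$ and the estimator uses $V$.

*Proof.* Since $\Phi$ is homogeneous of degree one, we may take $\sigma=1$. Let $Q$ be the Legendre function of the second kind:

$$Q(\zeta)=\frac12\int_{-1}^1\frac{P(t)\,dt}{\zeta-t}=2^{-k}\int_{-1}^1\frac{(1-t^2)^{k-1}}{(\zeta-t)^k}\,dt.$$

We work in the first quadrant, with boundary values taken from inside. We use the classical identities

$$PQ=\frac12\int_{-1}^1\frac{P(t)^2\,dt}{\zeta-t},\qquad PQ'-P'Q=\frac1{1-\zeta^2},\qquad \operatorname{Im}Q=-\frac\pi2P\ \text{ on }[0,1).$$

The first two show that $Q$ has no finite zero in the closed quadrant. On $(1,\infty)$ it decreases from $\infty$ to $0$. Near $1$ its real part diverges logarithmically and its imaginary part is bounded.

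Take $\arg Q=0$ on $(1,\infty)$. By parity and $Q\sim C\zeta^{-k}$, we have $\arg Q=-k\pi/2$ on the imaginary axis. On $(0,1)$,

$$(\arg Q)'=\frac{\pi}{2(1-\zeta^2)|Q|^2}>0.$$

Thus $\arg Q$ increases there from $-k\pi/2$ to $0$, and it equals $-j\pi$ at $\zeta_j$. By the maximum principle, $\arg Q\le0$ throughout the quadrant.

*A conformal map.* Put $\tau(\zeta)=Q(Q+\mathrm i\pi P)$. It equals $|Q|^2$ on $[0,1)$ and is real on the imaginary axis. It has imaginary part $\pi PQ>0$ on $(1,\infty)$, and it is $O(1/\zeta)$ at infinity. Schwarz reflection and Cauchy's formula in the variable $\zeta^2$ give

$$\tau(\zeta)=\int_1^\infty\frac{2t\,P(t)Q(t)}{t^2-\zeta^2}\,dt. \tag{B.2}$$

So $\operatorname{Im}\tau>0$ in the quadrant, and $\tau$ increases from $0$ to $\infty$ as $\zeta^2$ runs through $(-\infty,1)$. The interval $(1,\infty)$ is mapped injectively onto the graph of the function $y_0$ defined by $y_0(Q^2)=\pi PQ$.

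By the argument principle, $\tau$ maps the quadrant conformally onto $\mathcal D\cap\{y>0\}$, and it is a homeomorphism of the closures on the sphere. Set $c_*=\tau(0)$. The Wronskian identity gives $\tau(\zeta_j)=Q(\zeta_j)^2=c_j$.

*Definition of $W$.* On $\mathcal D\cap\{y\ge0\}$, regard $Q$ as a function of $\tau$ and put

$$W=\kappa+\operatorname{Re}\int_0^\tau\log(Q^2/\tau)\,d\tau.$$

The integrand has a logarithmic singularity at $0$ and tends to zero at infinity. On the curve $y=y_0(x)$ we have $Q^2=x$. Hence $W$ and $\kappa+\Phi$ have the same gradient and the same value there. Extend $W$ by $\kappa+\Phi$ above the curve, and evenly in $y$. Since $\omega=-2\arg Q$, parts (c), (d) and (e) follow.

*Values on the real axis.* For $x\ge c_*$ we have $W_x=\log(|Q|^2/\tau)=0$, so $W$ is constant there. To find the constant, let $x\to\infty$. Then $\zeta\to1$, $Q\sim\sqrt x$ and $y_0\sim\pi\sqrt x$. Uniformly for $0\le y\le y_0$,

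$$W_y=\operatorname{Im}\log(1+\mathrm i\pi P/Q)\sim\pi/\sqrt x.$$

Consequently,

$$W(x)=\kappa+\Phi(x+\mathrm iy_0)-\int_0^{y_0}W_y\,dy\ \longrightarrow\ \kappa+\frac{\pi^2}2-\pi^2=0.$$

On the imaginary $\zeta$-axis, the ratio $\tau/Q^2=1+\mathrm i\pi P/Q$ is real and nonzero, and it is monotone by the Wronskian identity. Its modulus runs from $1$ at $\zeta=0$ to $\infty$. Thus $W_x<0$ on $(0,c_*)$, which proves (b).

Finally, $(W-\Phi)_y=-2\arg Q\ge0$ in the upper half of $\mathcal D$. Along each vertical segment, $W-\Phi$ therefore increases from $W(x)\ge0$ to $\kappa$. This proves (a). ∎

### B.2 Holomorphic correction

We use Theorem 4.4.2 of Hörmander (1990). If $\Psi$ is subharmonic on an open set $\mathcal O\subset\mathbb C$, then $\bar\partial h=f$ has a solution with

$$\int_{\mathcal O}|h|^2e^{-2\Psi}(1+|\tau|^2)^{-2}\le\int_{\mathcal O}|f|^2e^{-2\Psi},$$

provided the right side is finite.

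**Lemma 5.** *Let $(\mathcal O,U)$ be either $(\{x>0\},W)$ or $(\mathcal D,V)$. Let $\Psi$ be subharmonic on $\mathcal O$, with $\Psi\le\nu U+C\log(\nu+|\tau|)$. Let $g\in C_c^\infty(\mathcal O)$ be supported in $|\tau|\le C_0$, with $|\bar\partial g|\le e^{\Psi-3c\nu}$. Put $\eta_0=c/C_0$.*

*There is a holomorphic $F$ on $\mathcal O$, depending linearly on $g$, such that for large $\nu$*
$$|F-g|\le(1+|\tau|)^{-2}\,e^{\nu(U-c-\eta_0x)}$$
*outside any fixed-width neighborhood of $\partial\mathcal O$. Also $F=g$ at every point near which $e^{-2\Psi}$ is not integrable.*

*Proof.* The weight $\Psi-\eta_0\nu x-C_1\log|1+\tau|$ is subharmonic for any constant $C_1$. For this weight, let $h$ be the solution of $\bar\partial h=\bar\partial g$ of least norm, and put $F=g-h$. The weighted norm of $h$ is $O(e^{-2c\nu})$.

On a disc $\mathcal B$ of radius $1/\nu$ centered at $\tau$, the Cauchy–Pompeiu formula gives

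$$|h(\tau)|\le C\nu\|h\|_{L^2(\mathcal B)}+C\nu^{-1}\sup_{\mathcal B}|\bar\partial g|.$$

By Lemma 4(e), $\nu U$ varies by $O(\log(2+|\tau|))$ on $\mathcal B$. Choosing $C_1$ large gives the stated bound. The last assertion holds because $h$ is continuous and has finite weighted norm. ∎

Below, $\chi$ is a smooth cutoff that equals one for $|\tau|\le\varrho/2$ and vanishes for $|\tau|\ge\varrho$. The radius $\varrho$ is a small constant.

### B.3 Proof of Lemma 1

Choose $\sigma>1$ with $\sigma c_j<c_j+\varepsilon/2$ for all $j$, and put $\phi=\pi(2j-k)$. On $[c_{j'}+\varepsilon,1/\varepsilon]$, Lemma 4 gives $V=0$ and $k\pi-\omega>|\phi|$. Hence $V\ge(|\phi|+2\eta_1)|y|$ in a neighborhood of this interval, for some $\eta_1>0$. Set

$$g(\tau)=e^{\mathrm i\phi\nu\tau}\sqrt{\nu/\pi}\int A(u)\,\chi(\tau-u)\,e^{-\nu(\tau-u)^2}\,du.$$

For small $\varrho\le\eta_1$ and $\varrho/2\le|\tau-u|\le\varrho$,

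$$|\phi||y|+y^2-(x-u)^2-V\le-\eta_1|y|-(x-u)^2\le-4c.$$

So Lemma 5 applies on $\mathcal D$ with $\Psi=\nu V$. Define $\mathcal H_jA=e^{-\mathrm i\phi\nu\tau}F$.

For $|y|\le1/\nu$ we have $\nu V\le k\pi$, so $F-g$ is exponentially small. For Lipschitz $A$, the Gaussian average in $g$ equals $A(x)+O(\nu^{-1/2})$. This proves (a).

For (b), integrate

$$\mathcal H_jA(t/\nu)\;p_t(\mu)\;\frac{e^{2\pi\mathrm ijt}}{\prod_r(e^{2\pi\mathrm it}-\xi_r)}$$

over $t=\nu\tau$, where $\tau$ runs around the boundary of

$$\{x_1\le x\le x_2,\ |y|\le(1-\eta)y_0(x)\}.$$

Take this region large enough to contain the support of $g$ in its interior. Move its vertical sides by $O(1/\nu)$, so that in the $t$-plane they stay a fixed distance from the poles.

The last factor has residue $v_j(r)/(2\pi\mathrm i)$ at $t=d+\theta_r$. On the contour, its modulus is at most $C|e^{\mathrm i\phi t}|e^{-k\pi|\operatorname{Im}t|}$. By (B.1) and Lemma 5, the integrand is at most

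$$C\exp\{\nu(\Phi-W-\eta_0x)\},$$

uniformly in $\mu>0$.

Fix $\kappa'\in(\pi^2/2,\kappa)$ and take $x_2>\kappa/\eta_0$. Since $\Phi\le W$, the integrand is $O(e^{-\kappa'\nu})$ on the right side of the contour. We have $\Phi-W=-\kappa$ on $\partial\mathcal D$, including in the limit at $0$. The same bound therefore holds on the other three sides when $x_1$ and $\eta$ are small.

The contour integral differs from the sum in (b) by boundedly many terms at the two ends, and these obey the same bound. The contour has length $O(\nu)$, which proves (b). ∎

### B.4 Proof of Lemma 2

Choose $\sigma<1$ so that multiplication by $\sigma$ moves $c_*$ and each $c_j$ by less than $\varepsilon/4$. Let $m=\lfloor\eta\nu\rfloor$, where $\eta>0$ is chosen below. Associate with $(d,r)$ the point $\lambda=m+d+\theta_r$. By nonresonance, these points are uniformly separated. We have

$$p_d(\nu u)q_r(u)=B_\lambda\,\frac{p_\lambda(\nu u)}{u^mZ(u)},\qquad B_\lambda=\frac{e^{a_r}\,\Gamma(\lambda+1)}{d!\,\nu^{m+\theta_r}}. \tag{B.3}$$

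Since $\Gamma(m+\theta_r+1)\le\Gamma(\lambda+1)/d!\le(\lambda+1)^{m+\theta_r}$,

$$\nu^{-C}(\eta/3)^{\eta\nu}\le B_\lambda\le\nu^Ce^{2\eta\lambda}. \tag{B.4}$$

Write $z_\lambda=f(r)p_d(\nu u_0)q_r(u_0)$ for the target values.

**Step 1: a singular weight.** Put

$$\Psi(\tau)=\nu W(\tau)+\sum_{\lambda\le\sigma c_*\nu}\log\Big|\tau-\frac\lambda\nu\Big|-k\nu\int_{m/\nu}^{\sigma c_*}\log|\tau-x'|\,dx'.$$

The integral removes Laplacian mass $2\pi k\nu\,dx$. By Lemma 4(c) and (d), this is exactly the mass that $\nu W$ has on that interval. So $\Psi$ is subharmonic.

Compare each of the $k$ arithmetic progressions with its integral. Since $\log|\tau-x'|$ is monotone in $x'$ on two intervals, we obtain $\Psi\le\nu W+C\log(\nu+|\tau|)$ everywhere. The matching lower bound holds at distance at least a fixed multiple of $1/\nu$ from the singular points. At each singular point, $e^{-2\Psi}$ is not locally integrable.

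**Step 2: a smooth interpolant.** We construct $g$ such that $B_\lambda g(\lambda/\nu)-z_\lambda$ is exponentially small in $\nu$, uniformly in $\lambda$, and

$$|\bar\partial g|\le\exp\{\Psi-4c\nu+C\eta\log(1/\eta)\nu\}. \tag{B.5}$$

The constants $c$ and $C$ will not depend on $\eta$.

*Case $u_0\le c_*-\varepsilon$.* Around each point $\lambda/\nu\le c_*-\varepsilon/2$, place a smooth bump whose radius is a small multiple of $1/\nu$. Let it equal $z_\lambda/B_\lambda$ on the concentric disc of half that radius. Let $g$ be the sum of these disjoint bumps.

On their supports, $W$ is bounded below by a positive constant, by Lemma 4(a) and (b). Thus (B.4) gives (B.5). If $\eta<\varepsilon/8$, every omitted target has $d/\nu\ge u_0+\varepsilon/4$ and is exponentially small.

*Case $u_0\ge c_*+\varepsilon$.* Here $2\ell(u_0)+1\le k$. By the Vandermonde formula, $f$ is a combination, with bounded coefficients, of the functions $\xi_r^{\,j}$ with $|j|\le\ell(u_0)$. It suffices to treat one of them. Take

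$$g(\tau)=\chi(\tau-u_0)\,e^{2\pi\mathrm ij\nu\tau}\,\frac{p_{\nu\tau}(\nu u_0)}{u_0^mZ(u_0)}.$$

By (B.3), this matches the target wherever $\chi=1$. Elsewhere the target is exponentially small, provided $\eta<\varrho/4$.

By the choice of $\sigma$, the difference $\omega(u_0)-2\pi|j|$ is bounded below by a positive constant. Hence $W\ge(2\pi|j|+2\eta_1)|y|$ near $u_0$, for some $\eta_1>0$. For small $\varrho$, on the support of $\bar\partial g$,

$$2\pi|j||y|+\Phi-K(x,u_0)-W\le-\eta_1|y|-K(x,u_0)\le-4c.$$

Now (B.1) gives (B.5).

**Step 3: a holomorphic interpolant.** Choose $\eta$ so small that $C\eta\log(1/\eta)\le c$ and $\eta\le\eta_0/2$. Apply Lemma 5 on the half-plane.

For $\lambda\le\sigma c_*\nu$, we have $F(\lambda/\nu)=g(\lambda/\nu)$. For larger $\lambda$, we have $W(\lambda/\nu)=0$, and (B.4) gives $B_\lambda|F-g|(\lambda/\nu)\le\nu^Ce^{-c\nu}$. Therefore, for some $c'>0$,

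$$\sup_\lambda|B_\lambda F(\lambda/\nu)-z_\lambda|\le e^{-c'\nu}. \tag{B.6}$$

In both cases $|g|\le e^{\nu(W+c)}$. Decreasing $c$ beforehand if necessary, we may assume that $\kappa_1=\kappa+2c<\pi^2/2$. Since $W\le\kappa+\Phi$, for $x\ge\eta/4$ we have

$$|F(\tau)|\le C(1+|\tau|)^{-2}\,e^{\nu(\kappa_1+\Phi-\eta_0x)}. \tag{B.7}$$

**Step 4: Mellin inversion.** Define

$$b_0(u)=\frac1{2\pi\mathrm i\,u}\int_{\operatorname{Re}t=\nu x}\frac{F(t/\nu)}{p_t(\nu u)}\,dt,\qquad x>\eta/4.$$

By (B.1) and (B.7), $F(t/\nu)\Gamma(t+1)$ is $O(|t|^{-3/2})$ in vertical strips. The integral therefore does not depend on $x$, and Mellin inversion gives

$$\int_0^\infty p_\lambda(\nu u)\,b_0(u)\,du=F(\lambda/\nu).$$

The same bounds give $|b_0(u)|\le\nu^Cu^{-1}e^{\nu(\kappa_1-\eta_0x+K(x,u))}$. Take $x=\max(u,\eta/2)$. Then

$$u^m|b_0(u)|\le\nu^Ce^{\kappa_1\nu}\cdot\begin{cases}u^{\eta\nu/3},&u<\eta/2,\\ e^{-\eta_0\nu u/2},&u\ge\eta/2.\end{cases} \tag{B.8}$$

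Let $b(u)=\operatorname{Re}\{Z(u)u^mb_0(u)\}\,1\{1/M\le u\le M\}$. By (B.8), for large fixed $M$ the truncation changes each integral in the lemma by at most $e^{-\nu}$. Equations (B.3) and (B.6) now give the approximation.

Finally, $|b|\le\nu^Ce^{\kappa_1\nu}\le s^{1/2-c''}$ for some $c''>0$, because $\kappa_1<\pi^2/2$. The construction is measurable in $(u_0,f)$, since the least-norm solution operator is bounded and linear. The argument used only that $\nu\sim(\log s)/\pi^2$. ∎

### B.5 Proof of Lemma 3

List $D_i$ copies of each label $i$ in random order. This list is the initial segment, of independent length $D_+\sim\mathrm{Poi}((1+\delta)L)$, of an i.i.d. sequence with probabilities $\mu_i/L$.

Draw $M\sim\mathrm{Bin}(D_+,1/(2+2\delta))$, so that $M\sim\mathrm{Poi}(L/2)$. The variable $D_+-2M$ has mean $\delta L$ and variance $(1+\delta)L$. It is therefore negative with probability at most $2/(\delta^2L)$.

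When it is nonnegative, pair the first $2M$ labels, delete loops, and merge repeated edges. Applied to the infinite sequence, this procedure produces independent edges with probabilities $1-e^{-x_{ij}}$, where $x_{ij}=\mu_i\mu_j/L$.

The squared Hellinger distance between $\mathrm{Ber}(1-e^{-x})$ and $\mathrm{Ber}(x/(1+x))$ is at most $Cx^3$. Summing over pairs bounds the squared Hellinger distance between the graph laws by $C(\sum_i\mu_i^3)^2/L^3$. Taking the square root proves the lemma. ∎
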